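# The Signal Threshold for Variable Selection over a Continuum of Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the conditional quantiles of a response are linear in $p\ge n$ covariates over an interval of levels, and that at most $s$ coefficient functions are nonzero. We determine how small these functions can be in $L_2$ before the active covariates become impossible to find. Up to a power of $\log n$ in the second term, the threshold is $\sqrt{\log p/n}+s/n$. Below it, no procedure has the sure screening property. Above it, for Lipschitz conditional densities, sparse composite quantile regression and a polynomial-time algorithm both select the true model. The threshold stays the same with no smoothness of the density, under a linearity condition on the design. In that case check-loss criteria can fail, and the threshold is attained by the *largest* model that passes a multiscale sign test. The upper bounds rest on a chaining argument across quantile levels, which reduces the usual remainder $(s/n)^{3/4}$ to $s/n$.

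**Keywords:** Chaining; Minimax selection; Quantile regression process; Ultra-high dimensional data; Variable screening.

## 1 Introduction

In heterogeneous data, a covariate may affect one part of the response distribution and leave the rest unchanged. Quantile regression (Koenker and Bassett (1978)) describes such effects, but an analysis at a few fixed levels can miss them. Belloni and Chernozhukov (2011) and Zheng, Peng and He (2015) therefore studied sparse models over a whole interval $\Theta$ of levels. Qu, Hao and Sun (2022) brought this model into the screening framework of Fan and Lv (2008). Their sparse composite quantile regression (SCQR) minimizes the averaged check loss under a group $\ell_0$ constraint, and they measure a covariate by the $L_2(\Theta)$ norm of its coefficient function.

The basic question for this program is how weak an effect can be found. Write $a$ for the smallest such norm among the active covariates. With $\log p$, $s$ and $a$ scaling as $n^{\xi_0}$, $n^{\xi_1}$ and $n^{-\xi_2}$, Qu, Hao and Sun (2022) obtain sure screening when
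$$\max\{\xi_1+\xi_2,\ \xi_1/2+2\xi_2\}<(1-\xi_0)/2 .$$
This requires $s\ll\sqrt n$ and $a\gg(s\log p/n)^{1/4}$. The selection results of Belloni and Chernozhukov (2011), Fan, Xue and Zou (2014) and Zheng, Peng and He (2015) need signals above the estimation error $\sqrt{s\log p/n}$. At one level, and for Lipschitz densities, Tan, Wang and Zhou (2022) reach $\sqrt{\log p/n}$ under further conditions tying $s$ and a bandwidth to $n$. In mean regression, $\sqrt{\log p/n}$ suffices whenever $s\log p=o(n)$ (Wainwright (2009)). To our knowledge, the answer for general coefficient functions on an interval has been unknown.

We show that it is $\sqrt{\log p/n}+s/n$, up to a power of $\log n$ in the second term. The boundary in the above parametrization is thus
$$\xi_2=\min\{(1-\xi_0)/2,\ 1-\xi_1\}.$$
The result has three parts.

1. Below the threshold, every screening procedure fails, even with independent covariates. The term $s/n$ arises because uncertainty about the other active coefficients can hide an effect that changes sign across levels.
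2. For Lipschitz densities and general correlated designs, the threshold is attained by SCQR and by a polynomial-time algorithm.
3. Under a linearity condition on the design, smoothness of the density is unnecessary. This is our main finding. It is false for a signal measured at one level, and it requires a new selection rule.

The main tool is a bound on the remainder of the quantile score. Arguments that work level by level give $(s/n)^{3/4}$ up to logarithms (He and Shao (2000)). We show that a coefficient path that fits the data at all scales cannot attain this size at many levels at once.

Several ingredients have precedents. Sign-based confidence sets appear in Dümbgen and Johns (2004) and Chernozhukov, Hansen and Jansson (2009). Our algorithm adapts forward–backward selection (Zhang (2011)) and splicing (Zhu et al. (2020)). The blurring of residuals by estimation error is discussed by El Karoui and Purdom (2018), and a bias of order $s/n$ in quantile regression by Bai et al. (2021). Our least favorable laws resemble the periodic constructions of Bruna et al. (2021).

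Section 2 gives the model and the new rule, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Some Preliminaries

Let $X=(1,x_1,\dots,x_p)^\top$, and let $\Theta\subset(0,1)$ be a fixed compact interval of positive length. We observe $n$ independent copies of $(X,Y)$, where
$$Q_Y(\tau\mid X)=X^\top\beta_\tau,\qquad\tau\in\Theta. \tag{1}$$
The active set is $M^\star=\{j\ge1:\beta_{\tau,j}\ne0\text{ for some }\tau\in\Theta\}$.

A *model* is a subset of $\{1,\dots,p\}$. Used as a subscript, a model also includes the intercept, whereas a difference of two models does not. We write $\mathbb R^S$ for the vectors supported on $S$ and the intercept.

Let $K\in[n,2n)$ be a power of two. The *levels* $\tau_1<\dots<\tau_K$ are the midpoints of $K$ equal subintervals of $\Theta$. A *path* $b$ assigns a vector $b_\tau$ to each level. Its support is the set of $j\ge1$ whose coordinate function $b_j$ is nonzero. With $\|\cdot\|$ the Euclidean norm, put $\|b\|_K^2=K^{-1}\sum_\tau\|b_\tau\|^2$.

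Let $P_n$ denote the sample average, and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Define $\Sigma=EXX^\top$, $\hat\Sigma=P_nXX^\top$ and
$$\ell_\tau(b)=P_n\rho_\tau(Y-X^\top b),\qquad \Psi_n(\tau,b)=P_n[X\{I(Y\le X^\top b)-\tau\}].$$
The score $\Psi_n(\tau,b)$ is a subgradient of $\ell_\tau$ at $b$. Let $\hat b^S_\tau$ minimize $\ell_\tau$ over $\mathbb R^S$, and put $L(S)=K^{-1}\sum_\tau\ell_\tau(\hat b^S_\tau)$. The SCQR model of size $t$ is
$$\hat M_t\in\arg\min_{|S|\le t}L(S). \tag{2}$$

### 2.2 Selection by the Largest Plausible Model

Fix a sparsity bound $s$, a threshold $\lambda$, and constants $\kappa$ and $C_\star$. Let $b$ be a path with support $T$, and write $\psi_\tau=\Psi_n(\tau,b_\tau)$. We call $b$ *plausible* if the following hold.

**(P1)** $|T|\le s$, and $\|b_j\|_K^2\ge\lambda$ for all $j\in T$.

**(P2)** $X_i^\top(b_{\tau'}-b_\tau)\ge(\tau'-\tau)/\kappa$ for all $i$ and all levels $\tau<\tau'$.

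**(P3)** For every model $S$ with $|S|\le s$, put $U=S\cup T$, $N=T\setminus S$ and $\varsigma^2=(s\log n+|S\triangle T|\log p)/n$. Then, at all levels,
$$\|\psi_{\tau,U}\|\le C_\star\varsigma,\qquad\|\psi_{\tau,U}-\psi_{\tau',U}\|\le C_\star(\varsigma|\tau-\tau'|^{1/2}+\varsigma^2), \tag{3}$$
$$\|\psi_{\tau,N}-\hat\Sigma_{NS}\hat\Sigma_{SS}^{+}\psi_{\tau,S}\|^2\le C_\star|S\triangle T|\log p/n, \tag{4}$$
where $+$ denotes the pseudoinverse.

We define $\tilde M$ as a support of **largest** cardinality among plausible paths, and set $\tilde M=\emptyset$ if there is none.

Preferring the largest model reflects an asymmetry. A path can omit an active covariate and still fit, because small errors in its other coefficients blur an oscillating effect. However, we will show that a path cannot gain covariates while satisfying (3) and (4).

## 3 Computational Algorithm

Both (2) and $\tilde M$ involve a search over models. For smooth densities this can be avoided. Let $\mathrm{IC}(S)=L(S)+\lambda|S|$ and $\bar l=\lceil\lambda^{-1}(s\log p/n)^{1/2}\rceil$.

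**Algorithm 1.**

*Step 1.* At each level, let $\tilde b_\tau$ minimize $\ell_\tau(b)+\mu\|b\|_1$. Set $S=\{j\ge1:\|\tilde b_j\|_K^2\ge\lambda\}$.

*Step 2.* Put $g_\tau=\Psi_n(\tau,\hat b^S_\tau)$. For each $1\le l\le\bar l$, form two candidates, where possible. One adds the $l$ covariates outside $S$ with the largest $\|g_j\|_K$. The other deletes the $l$ covariates of $S$ with the smallest $\|\hat b^S_j\|_K$.

*Step 3.* If some candidate lowers IC by at least $\lambda/2$, move to it and repeat Step 2. Otherwise return $\hat M=S$ and $\hat b=\hat b^S$.

With the tuning below, each pass through Step 2 solves $O(n^2)$ ordinary quantile regressions.

## 4 Theoretical Properties

### 4.1 Selection Consistency

Define
$$\delta=\sqrt{\frac{\log p}{n}}+\frac{s\log^{5/2}n}{n}.$$
Throughout, $n\to\infty$, $p\ge n$, $s\ge1$, $s\log p/n\to0$ and $\delta\to0$. Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the conditional distribution function and density of $Y$. We assume (1) and the following conditions, with a fixed $\kappa\ge1$.

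**(C1)** For every unit vector $u$, $u^\top X$ has sub-Gaussian norm at most $\kappa$, and $u^\top\Sigma u\ge1/\kappa$.

**(C2)** $f\le\kappa$. Moreover, $f(y\mid x)\ge1/\kappa$ whenever $|y-x^\top\beta_\tau|\le1/\kappa$ for some $\tau\in\Theta$.

**(C3)** $|M^\star|\le s$, and $\int_\Theta\beta_{\tau,j}^2\,d\tau\ge a^2$ for all $j\in M^\star$.

Condition (C3) is the signal condition of Qu, Hao and Sun (2022). Conditions (C1) and (C2) replace their boundedness and curvature conditions. Each upper bound uses just one of the next two conditions.

**(C4)** $f(y\mid x)$ is $\kappa$-Lipschitz in $y$.

**(C5)** $E(X\mid X_{M^\star})$ is linear in $X_{M^\star}$. On the region of $y$ in (C2), $F(y\mid x)$ depends on $x$ only through $x_{M^\star}$.

Condition (C4) is standard. Condition (C5) involves no smoothness. Its first part is a linearity condition in the sense of Li (1991). It allows arbitrary dependence among the active covariates and among the inactive ones, and $\Sigma$ is unknown. Its second part already follows from (1) between the two extreme quantiles, so it only asks that inactive covariates remain inactive slightly beyond $\Theta$.

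Below, "with high probability" means with probability tending to one, uniformly over the laws satisfying the stated conditions.

**Theorem 1** (Lipschitz densities)**.** *Assume (C1)–(C4). Let $A$ be a sufficiently large constant, $\lambda=A\delta^2$, $\mu=A\sqrt{\log p/n}$ and $a\ge A\delta$. With high probability, Algorithm 1 stops after $O(s)$ moves, and*
$$\hat M=\hat M_{|M^\star|}=M^\star,\qquad\max_{j\ge1}\|\hat b_j-\beta_j\|_K\le C\delta .$$

**Theorem 2** (No smoothness)**.** *Assume (C1)–(C3) and (C5). Choose the constant $C_\star$ sufficiently large, and then $A$ sufficiently large. If $\lambda=A\delta^2$ and $a\ge A\delta$, then $\tilde M=M^\star$ with high probability.*

### 4.2 Lower Bound

**Theorem 3.** *Let $\kappa$ be sufficiently large and $\theta\in(0,1)$. There is $c>0$ such that the following holds whenever*
$$a\le c\Big(\sqrt{\frac{\log p}{n}}+\frac{s}{n\log n}\Big).$$
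*Take infima over the laws with independent covariates that satisfy all of (C1)–(C5). Every selector $\check M$ has $\inf P(\check M=M^\star)\to0$. Every selector with $|\check M|\le p^{1-\theta}$ has $\inf P(M^\star\subset\check M)\to0$.*

Theorems 1–3 immediately give the phase diagram.

**Corollary 1.** *Let $\log p\asymp n^{\xi_0}$, $s\asymp n^{\xi_1}$ and $a=n^{-\xi_2}$, where $\xi_0>0$ and $\xi_0+\xi_1<1$. Assume (C1)–(C3) with $\kappa$ sufficiently large, together with either (C4) or (C5). Exact selection is possible if*
$$\xi_2<\min\{(1-\xi_0)/2,\ 1-\xi_1\}.$$
*If the inequality is strictly reversed, even sure screening to $p^{1-\theta}$ covariates is impossible.*

The threshold is therefore that of mean regression until $s$ reaches roughly $\sqrt{n\log p}$, and is larger beyond that point.

### 4.3 The Role of the Continuum

Theorem 2 needs both a new selection rule and a signal that is averaged over levels.

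**Proposition 1.** *Consider laws satisfying (C1), (C2) and (C5), with $\kappa$ sufficiently large.*

*(a) Let $p=2n$ and $s=\lfloor n^{1/4}\rfloor$. There is such a law satisfying (C3) with $a\asymp n^{-2/5}\gg\delta$, for which $L(M^\star\setminus\{j\})-L(M^\star)=O_P(1/n)$ for some $j\in M^\star$.*

*(b) Let $1/2\in\Theta$ and $s\ge2$. The conclusions of Theorem 3 hold over those laws with $|M^\star|\le s$ and $\min_{j\in M^\star}|\beta_{1/2,j}|\ge c(s/n)^{3/4}/\sqrt{\log n}$.*

By (a), a criterion that adds much more than $1/n$ per covariate to $L$ deletes a covariate that $\tilde M$ finds. By (b), Theorem 2 is false for signals measured at a single level or in the supremum norm.

## 5 Conclusions

We have located the signal threshold for global variable selection in linear quantile regression. It has an elbow near $s=\sqrt{n\log p}$, and averaging over levels can replace smoothness of the density.

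Three questions remain open. The bounds on the second term differ by a factor $\log^{7/2}n$. We do not know the threshold when both (C4) and (C5) fail. Finally, $\tilde M$ is not computationally efficient, and the resemblance of the hard laws to those of Bruna et al. (2021) suggests that this may be unavoidable.

## Supplementary Material

### S1 Uniform bounds

Constants $c,C$ may depend on $\kappa$, $\Theta$ and $C_\star$, but not on $A$. Constants implicit in $O(\cdot)$ may depend on $A$. Put
$$\Psi=E\Psi_n,\qquad\nu=\Psi_n-\Psi,\qquad\xi_\tau=\Psi_n(\tau,\beta_\tau)=\nu(\tau,\beta_\tau).$$
Let $\sigma^2=s\log n/n$. For $U\supset M^\star$, let $\sigma_U^2=\sigma^2+|U\setminus M^\star|\log p/n$.

We use two standard inequalities, each valid with probability at least $1-2e^{-t}$.

- *Bernstein.* If $E|W|^q\le q!M^qv$ for all $q\ge2$, then $|(P_n-E)W|\le CM(\sqrt{vt/n}+t/n)$.
- *Talagrand* (see Bousquet (2002)). If $W$ takes values in a Hilbert space, $\|W\|\le M$, and $E\langle W,g\rangle^2\le v$ for unit $g$, then $\|(P_n-E)W\|\le C(\sqrt{E\|W\|^2/n}+\sqrt{vt/n}+Mt/n)$.

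By (C2) and then (C1), for $\tau<\tau'$,
$$(\tau'-\tau)/\kappa\le X^\top(\beta_{\tau'}-\beta_\tau)\le\kappa(\tau'-\tau),\qquad\|\beta_{\tau'}-\beta_\tau\|\le C(\tau'-\tau). \tag{S.1}$$
In particular, $\|\beta_j\|_K\ge a-C/n\ge a/2$ for $j\in M^\star$ in Theorems 1 and 2.

Let $J(b)=E\{f(X^\top b\mid X)XX^\top\}$, so that $J(b)\preceq CI$ and
$$\Psi(\tau,b)-\Psi(\tau,b')=\int_0^1J(b'+t(b-b'))\,dt\,(b-b').$$
For unit $u$, the Cauchy–Schwarz inequality gives
$$u^\top J(b)u\ge\kappa^{-2}-C\,P\{|X^\top(b-\beta_\tau)|>1/\kappa\}^{1/2}.$$
Hence there is a constant $r_0>0$ such that, for $b,b'$ within $r_0$ of $\beta_\tau$,
$$(b-b')^\top\{\Psi(\tau,b)-\Psi(\tau,b')\}\ge c\|b-b'\|^2. \tag{S.2}$$

**Lemma 1.** *With high probability, the following hold for all $U\supset M^\star$ with $\sigma_U\le1$, all levels, and all $b,b'\in\mathbb R^U$ within distance $n$ of $\beta_{\tau_1}$.*

*(a) $\|\nu(\tau,b)_U\|\le C\sigma_U$ and $\|\hat\Sigma_{UU}-\Sigma_{UU}\|\le C\sigma_U$.*

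*(b) $\|\{\nu(\tau,b)-\nu(\tau',b')\}_U\|\le C\sigma_U(\|b-b'\|+|\tau-\tau'|)^{1/2}+C\sigma_U^2$.*

*(c) Every subgradient $g$ of $\ell_\tau$ at $b$ satisfies $\|\{g-\Psi_n(\tau,b)\}_U\|\le C\sigma_U^2$.*

*(d) If $u\in\mathbb R^U$ and $u^\top X_i\ge0$ for all $i$, then $P(u^\top X<0)\le C\sigma_U^2$.*

*Proof.* Take $u$ in a $1/2$-net of the unit sphere of $\mathbb R^U$, and $b,b'$ in an $n^{-2}$-net of the stated ball. For each value of $|U\setminus M^\star|$, there are at most $\exp(Cn\sigma_U^2)$ choices of $U$, net points and levels.

Since $f\le\kappa$, the summand of $u^\top\{\Psi_n(\tau,b)-\Psi_n(\tau',b')\}$ has $q$th absolute moment at most $q!C^q(\|b-b'\|+|\tau-\tau'|)$. Bernstein's inequality, with $t$ a large multiple of $n\sigma_U^2$, gives (b) on the nets. Part (a) follows in the same way.

Moving $b$ to its net point $b^0$ changes the indicator only if $|Y-X^\top b^0|\le n^{-2}\|X_U\|$. The product of $|u^\top X|$ and the indicator of this event has $q$th moment at most $q!C^q/n$. So its population and sample means are at most $C\sigma_U^2$. This extends (a) and (b) off the nets. It also proves (c), because subgradients differ only through observations with $Y_i=X_i^\top b$.

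For (d), consider a class of VC dimension $V$. The probability that some member of mass above $\epsilon$ misses the sample is at most $2(2n+1)^V2^{-n\epsilon/2}$ (Blumer et al. (1989)). Apply this to half-spaces with $\epsilon=C\sigma_U^2$, and sum over $U$. ∎

We work on this event, with $\sigma_U=o(1)$, and record three further facts.

First, if $\ell_\tau$ has a subgradient $g$ at $b\in\mathbb R^U$ with $\|g_U\|\le\epsilon=o(1)$, then
$$\|b-\beta_\tau\|\le C(\epsilon+\sigma_U). \tag{S.3}$$
Otherwise, take $\beta_\tau+\Delta$ on the segment to $b$ with $\|\Delta\|$ a large multiple of $\epsilon+\sigma_U$. Monotonicity of subgradients and (S.2) give the contradiction
$$\epsilon\|\Delta\|\ge\Delta^\top\Psi_n(\tau,\beta_\tau+\Delta)\ge c\|\Delta\|^2-C\sigma_U\|\Delta\|.$$

Second, integrating Lemma 1(b) along a segment and using Young's inequality gives
$$c\|b'-b\|^2-C\sigma_U^4\le\ell_\tau(b')-\ell_\tau(b)-\Psi_n(\tau,b)^\top(b'-b)\le C\|b'-b\|^2+C\sigma_U^4. \tag{S.4}$$
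The lower bound requires $b,b'$ within $r_0$ of $\beta_\tau$. The upper bound holds throughout the ball of Lemma 1. If $b=\hat b^S_\tau$ and $b'\in\mathbb R^S$ with $S\subset U$, Lemma 1(c) allows the linear term to be dropped.

Third, for each nonempty index set $D$ and each level, let $V_{D,\tau}$ be a deterministic matrix with at most $|D|$ rows and norm at most $C$. Each unit projection of $\xi_\tau$ is sub-Gaussian with variance proxy $C/n$. A net argument and a union bound give, with high probability,
$$\|V_{D,\tau}\xi_\tau\|^2\le C|D|\log p/n\quad\text{for all }D,\tau. \tag{S.5}$$

### S2 Chaining across levels

Let $U\supset M^\star$ with $\sigma_U^2\le2\sigma^2$, so that $|U|\le2s$. Call a path $b$ in $\mathbb R^U$ *regular* if it satisfies (3) with $\varsigma=\sigma$ and some fixed constant in place of $C_\star$.

**Lemma 2.** *Fix a deterministic collection of at most $\exp(3n\sigma^2)$ pairs $(U,v)$, where $U$ is as above and $v$ is a path in $\mathbb R^U$ with $\|v_\tau\|\le C$. With high probability, for every pair and every regular path $b$ in $\mathbb R^U$ satisfying (P2),*
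$$\Big(K^{-1}\sum_\tau\big[v_\tau^\top\{\nu(\tau,b_\tau)-\xi_\tau\}\big]^2\Big)^{1/2}\le C\big(\sqrt{\sigma/n}+\sigma^2\log^{3/2}n\big)\le C\delta .$$
*Under (C4), the requirement (P2) can be omitted.*

*Proof. Step 1: a deterministic class.* By (S.3), a regular path has
$$\|b_\tau-\beta_\tau\|\le C\sigma. \tag{S.6}$$
Put $h=|\tau-\tau'|$ and $z=\|b_\tau-b_{\tau'}\|$. By (3) and Lemma 1(b),
$$\|\{\Psi(\tau,b_\tau)-\Psi(\tau',b_{\tau'})\}_U\|\le C\sigma(h+z)^{1/2}+C\sigma^2 .$$
If $h\ge\sigma$, then $z\le Ch$ by (S.1) and (S.6). If $h<\sigma$, then (S.2) and the identity $\Psi(\tau,b)-\Psi(\tau',b)=(\tau'-\tau)EX$ give $cz\le Ch+C\sigma(h+z)^{1/2}+C\sigma^2$. In both cases $z\le C(h+\sigma^2)$. Therefore
$$\|\{\Psi(\tau,b_\tau)-\Psi(\tau',b_{\tau'})\}_U\|\le C(\sigma h^{1/2}+\sigma^2). \tag{S.7}$$
Under (P2), Lemma 1(d) also gives, for each pair $\tau<\tau'$,
$$P\{X^\top(b_{\tau'}-b_\tau)<(\tau'-\tau)/\kappa\}\le C\sigma^2. \tag{S.8}$$
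Let $\mathcal B$ be the deterministic class of paths in $\mathbb R^U$ satisfying (S.6)–(S.8).

Under (C4), consider a shifted path $\beta_\tau+\Delta$ with a constant $\Delta\in\mathbb R^U$ obeying (S.6). It satisfies (S.8) by (S.1). Also,
$$\Psi(\tau,\beta_\tau+\Delta)=E\Big[X\int_0^{X^\top\Delta}f(X^\top\beta_\tau+t\mid X)\,dt\Big]$$
is $C\sigma$-Lipschitz in $\tau$. After enlarging the constant in (S.7), all these shifted paths lie in $\mathcal B$.

*Step 2: local approximation.* Split the levels into dyadic blocks. A block of generation $l$ holds a fraction $h=2^{-l}$ of them. Stop at the last generation $l^*$ with $h\ge\sigma^2$.

Let $I$ be a block with first level $\tau_I$. Suppose that $b$ and $r$ satisfy (S.6) and (S.7), and that $\|b_{\tau_I}-r_{\tau_I}\|\le\sigma^2$. For $\tau\in I$, (S.2) and (S.7) give
$$c\|b_\tau-r_\tau\|\le\|\{\Psi(\tau,b_\tau)-\Psi(\tau,r_\tau)\}_U\|\le C\sigma h^{1/2}.$$
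Thus one value of a path determines it on the whole block, to accuracy $C\sigma h^{1/2}$.

Partition the ball (S.6) at $\tau_I$ into $\exp(Cn\sigma^2)$ cells of diameter at most $\sigma^2$. For each cell, fix one member of $\mathcal B$ passing through it, if there is any. By Step 1, every path covered by the lemma passes through a cell that has such a representative.

Given $b$, let $r^{(l)}$ agree on each block of generation $l$ with the corresponding representative, and put $r^{(-1)}=\beta$. On a block of generation $l$, the pair $(r^{(l)},r^{(l-1)})$ is one of $\exp(Cn\sigma^2)$ deterministic pairs. Its two paths are within $\eta=C\sigma h^{1/2}$ of each other there. Finally, $\|b_\tau-r^{(l^*)}_\tau\|\le C\sigma^2$, so by Lemma 1(b) this last link contributes at most $C\sigma^2$.

*Step 3: one link.* Fix a block $I$ and one such pair $(r,r')$. Put
$$W_\tau=v_\tau^\top X\{I(Y\le X^\top r_\tau)-I(Y\le X^\top r'_\tau)\},\qquad\tau\in I .$$
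Then $EW_\tau^2\le C\eta$. The key point is that one observation affects only a few levels.

Let $\zeta$ be a large multiple of $\sqrt{\log n}$, and let $\mathcal A_\tau$ be the event that the two indicators differ. Define
$$\mathcal A'_\tau=\mathcal A_\tau\cap\{|X^\top(r_\tau-r'_\tau)|\le\zeta\eta,\ |v_\tau^\top X|\le\zeta\},\qquad\varpi=K^{-1}\sum_{\tau\in I}I(\mathcal A'_\tau).$$
On $\mathcal A'_\tau\cap\mathcal A'_{\tau'}$ we have $|X^\top(r_\tau-r_{\tau'})|\le2\zeta\eta$. So either $|\tau-\tau'|\le2\kappa\zeta\eta$, or the event in (S.8) occurs for $r$ at this pair of levels.

Let $\omega_\tau(X)$ be the fraction of levels $\tau'$ for which that event occurs, so that $E\omega_\tau\le C\sigma^2$. On $\mathcal A'_\tau$ we have $\varpi\le C_1\zeta\eta+\omega_\tau$ for a constant $C_1$. Put $\mathcal A''_\tau=\mathcal A'_\tau\cap\{\varpi\le(C_1+1)\zeta\eta\}$. Since $P(\mathcal A'_\tau\mid X)\le\kappa\zeta\eta$, Markov's inequality gives
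$$P(\mathcal A_\tau\setminus\mathcal A''_\tau)\le n^{-2}+\kappa\zeta\eta\,P(\omega_\tau>\zeta\eta)\le C\sigma^2 .$$

Take $t$ to be a large multiple of $n\sigma^2$. The variable $W_\tau I(\mathcal A_\tau\setminus\mathcal A''_\tau)$ has $q$th absolute moment at most $q!(C\zeta)^q\sigma^2$. By Bernstein's inequality, its centered sample mean is at most $C\zeta\sigma^2$ in absolute value.

Regard the remaining part $W''=(W_\tau I(\mathcal A''_\tau))_{\tau\in I}$ as a vector with norm $\|w\|_I^2=K^{-1}\sum_{\tau\in I}w_\tau^2$. Then $E\|W''\|_I^2\le Ch\eta$ and $\|W''\|_I^2\le C\zeta^3\eta$. For $\|g\|_I=1$, the Cauchy–Schwarz inequality over the affected levels gives
$$E\langle W'',g\rangle^2\le C\zeta\eta\;K^{-1}\sum_{\tau\in I}g_\tau^2\,EW_\tau^2\le C\zeta\eta^2 .$$
Apply Talagrand's inequality to $W''$ and add the discarded part. This yields
$$h^{-1/2}\|(P_n-E)W\|_I\le C\big\{(\eta/n)^{1/2}+\zeta\sigma^2+\zeta^{3/2}\sigma^2(\sigma^2/h)^{1/4}\big\}.$$

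*Step 4: summation.* By the choice of $t$, the last bound holds simultaneously for all $(U,v)$, blocks and pairs. Squaring and summing over the $1/h$ blocks shows that its right side bounds the $\|\cdot\|_K$ norm of the whole link of generation $l$. Over the $O(\log n)$ generations, the first and third terms form geometric series. The total is at most $C(\sqrt{\sigma/n}+\zeta\sigma^2\log n)$. ∎

### S3 Proof of Theorem 1

For a model $S\ne M^\star$, write
$$B=M^\star\setminus S,\quad N=S\setminus M^\star,\quad D=B\cup N,\quad U=S\cup M^\star,$$
and put $m=|B|$, $k=|N|$ and $e=|D|\delta^2$. All models considered will have $|D|\log p/n=o(1)$, so that $\sigma_U^4\le Ce$.

*Step 1: the disputed coordinates.* We claim that
$$\|(\hat b^U-\beta)_D\|_K^2\le Ce. \tag{S.9}$$
If $|D|\log p>s\log n$, then $\sigma_U^2\le2e$ and (S.3) suffices.

There are at most $\exp(2n\sigma^2)$ remaining sets $D$, and for them $\sigma_U^2\le2\sigma^2$. By Lemma 1(c), $\|\Psi_n(\tau,\hat b^U_\tau)_U\|\le C\sigma^2$, so $\hat b^U$ is regular. Condition (C4) gives
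$$\|\Psi(\tau,b)-J(\beta_\tau)(b-\beta_\tau)\|\le C\|b-\beta_\tau\|^2 .$$
Consequently,
$$\big\|(\hat b^U_\tau-\beta_\tau)_U+J(\beta_\tau)_{UU}^{-1}\,\nu(\tau,\hat b^U_\tau)_U\big\|\le C\sigma^2 .$$
Apply Lemma 2 to each row of $J(\beta_\tau)_{UU}^{-1}$ indexed by $D$, and (S.5) to the matrix of these rows. This proves (S.9).

*Step 2: comparing losses.* Setting the $N$-coordinates of $\hat b^U$ to zero and using (S.3), (S.4) and (S.9) gives
$$0\le L(M^\star)-L(U)\le C\min(e,\sigma_U^2).$$

Call $S$ *close* if $\max_\tau\|\beta_{\tau,B}\|\le r_1$, where $r_1$ is a small constant. If $S$ is not close, (S.1) gives $\|\beta_{\tau,B}\|\ge r_1/2$ on a fixed fraction of the levels. Then (S.4) and convexity yield $L(S)-L(M^\star)\ge c$.

If $S$ is close, setting the $B$-coordinates of $\hat b^U_\tau$ to zero costs at most $Cr_1^2+o(1)$. For small $r_1$, it follows that $\hat b^S_\tau$ is within $r_0$ of $\beta_\tau$. By (S.4) and (S.9),
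$$\|\beta_B\|_K^2+\|\hat b^S_N\|_K^2=\|(\hat b^S-\beta)_D\|_K^2\le C\{L(S)-L(U)\}+Ce. \tag{S.10}$$
Hence, for close $S$ and large $A$,
$$L(S)-L(M^\star)\ge cma^2-Ce\ge3m\lambda-k\lambda/4. \tag{S.11}$$

If $|S|\le|M^\star|$, then $m\ge1$ and $k\le m$, so $L(S)>L(M^\star)$ in both cases. This proves the claim about SCQR.

For close $S$, (S.11) also shows that $G(S)=\mathrm{IC}(S)-\mathrm{IC}(M^\star)$ satisfies
$$G(S)\ge2m\lambda+3k\lambda/4,\qquad L(S)-L(M^\star)\le\tfrac32G(S). \tag{S.12}$$

*Step 3: the starting model.* We use the convexity argument of van de Geer (2008). Let $R$ be a large multiple of $\mu s$. By symmetrization and contraction (Ledoux and Talagrand (1991, Theorem 4.12)), with high probability $\ell_\tau(\beta_\tau+\Delta)-\ell_\tau(\beta_\tau)$ is within $\mu R/4$ of its mean, for all levels and all $\|\Delta\|_1\le R$. By (S.2), this mean is at least $c\min(\|\Delta\|^2,\|\Delta\|)$.

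Let $\Delta$ be the farthest point of the segment from $0$ to $\tilde b_\tau-\beta_\tau$ with $\|\Delta\|_1\le R$. By convexity,
$$c\min(\|\Delta\|^2,\|\Delta\|)+\mu\|\Delta\|_1\le\mu R/4+2\mu\sqrt{s+1}\,\|\Delta\| .$$
The last term is at most half of the first term plus $C\mu^2s$. Thus $\|\Delta\|_1<R$, so $\Delta=\tilde b_\tau-\beta_\tau$, and $\|\Delta\|^2=O(s\log p/n)$.

For the starting model, $k\lambda\le\|\tilde b-\beta\|_K^2$ and $\|\beta_B\|_K^2\le4\|\tilde b-\beta\|_K^2$. By (S.1) it is close, and by (S.3) and (S.4) it has $G(S)=O(s\log p/n)$.

*Step 4: the iterations.* Suppose that the current model is close, with $G(S)$ no larger than at the start. By (S.12), each of $k\lambda$, $m\lambda$ and $L(S)-L(M^\star)$ is at most $O(s\log p/n)$. In particular, $k,m\le\bar l$.

One move raises $L$ by at most $\bar l\lambda=o(1)$, and raises $|D|\log p/n$ by at most the same amount. By Step 2, the next model is also close. Since $G\ge0$ on close models and each move lowers it by at least $\lambda/2$, the algorithm stops after $O(s)$ moves.

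*Step 5: the final model.* Suppose that the algorithm stops at $S\ne M^\star$. Put $g_\tau=\Psi_n(\tau,\hat b^S_\tau)$. The lower bound in (S.4), based at $\hat b^S_\tau$, and Lemma 1(c) give
$$L(S)-L(U)\le C\|g_B\|_K^2+C\sigma_U^4. \tag{S.13}$$

If $m\ge1$, let $S^+$ be the set added by the candidate with $l=m$. Then $\|g_{S^+}\|_K\ge\|g_B\|_K$. Take a small constant step from $\hat b^S_\tau$ along $-g_{\tau,S^+}$, and apply (S.4) on $U\cup S^+$. This gives
$$L(S)-L(S\cup S^+)\ge c\|g_B\|_K^2-Ce .$$
The left side is below $(m+1/2)\lambda$, since the algorithm has stopped. Hence $L(S)-L(U)\le C(m\lambda+e)$. This inequality is trivial if $m=0$.

If $k\ge1$, deleting the $k$ smallest coordinates raises $L$ by at least $(k-1/2)\lambda$, again because the algorithm has stopped. By (S.4), it raises $L$ by at most $C\|\hat b^S_N\|_K^2+Ce$.

Combining these facts with (S.10) gives
$$ma^2+k\lambda\le C\{m\lambda+(m+k)\delta^2\},$$
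which is impossible for large $A$. So $\hat M=M^\star$. The estimation bound is (S.9) with $S=M^\star\setminus\{j\}$. ∎

### S4 Proof of Theorem 2

*The true path is plausible.* Conditions (P1) and (P2) follow from (C3) and (S.1), and (3) follows from Lemma 1(a,b).

For (4), condition on the design. The variables $I(Y_i\le X_i^\top\beta_\tau)-\tau$ are independent, centered and bounded. The vector in (4) is their sample inner product with the least squares residuals of $X_N$ on $X_S$. These residuals have Gram matrix at most $\hat\Sigma_{NN}\preceq CI$. Hoeffding's inequality and the union bound used for (S.5) give (4).

*Other plausible supports are smaller.* Let $b$ be plausible with support $T\ne M^\star$. Apply (P3) with $S=M^\star$, and put $k=|T\setminus M^\star|$ and $m=|M^\star\setminus T|$. We claim that
$$\|b_N\|_K^2\le C(k+m)\delta^2. \tag{S.14}$$

By (3) and (S.3), $\|b_\tau-\beta_\tau\|\le C\varsigma$. This proves (S.14) when $(k+m)\log p>s\log n$. Otherwise $\varsigma^2\le2\sigma^2$, and $b$ is regular.

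In that case, define the matrix $V$ by $VX=X_N-\Sigma_{NS}\Sigma_{SS}^{-1}X_S$. It has bounded norm, and $E(VX\mid X_S)=0$ by (C5). Put $\bar b_\tau=b_\tau-V^\top b_{\tau,N}$. This vector lies in $\mathbb R^S$ and is within $C\sigma$ of $\beta_\tau$.

The event $\{|X^\top(\bar b_\tau-\beta_\tau)|\le1/\kappa\}$ is determined by $X_S$, and on it $F(X^\top\bar b_\tau\mid X)$ is a function of $X_S$. So this event contributes nothing to $V\Psi(\tau,\bar b_\tau)$. Its complement has probability at most $C\sigma^4$, whence $\|V\Psi(\tau,\bar b_\tau)\|\le C\sigma^2$. By (S.2),
$$c\|b_{\tau,N}\|^2\le b_{\tau,N}^\top V\{\Psi(\tau,b_\tau)-\Psi(\tau,\bar b_\tau)\}.$$
Therefore $\|b_{\tau,N}\|\le C\|V\Psi(\tau,b_\tau)\|+C\sigma^2$. Now decompose
$$V\Psi(\tau,b_\tau)=V\psi_\tau-V\xi_\tau-V\{\nu(\tau,b_\tau)-\xi_\tau\}.$$

By Lemma 1(a), $\|\hat\Sigma_{NS}\hat\Sigma_{SS}^{-1}-\Sigma_{NS}\Sigma_{SS}^{-1}\|\le C\sigma$. So (3) and (4) bound the first term by $C\sqrt{(k+m)\log p/n}+C\sigma^2$. The second is at most $C\sqrt{k\log p/n}$ by (S.5). The third has $\|\cdot\|_K$ norm at most $C\sqrt k\,\delta$, by Lemma 2 applied to the rows of $V$. This proves (S.14).

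By (P1) and (S.14), $kA\delta^2\le C(k+m)\delta^2$. For large $A$ this forces $k<m$, so $|T|<|M^\star|$. ∎

### S5 Proof of Theorem 3

*Construction.* Let the first $d\le s-1$ covariates form a standard normal vector $W$, and let the others be independent random signs. For $j>d$ and $\gamma\in\mathbb R^d$, let $Y=W^\top\gamma+\varepsilon$. Given $X$, the error $\varepsilon$ has density
$$\phi(t)\{1+\epsilon x_j\sin(\omega t)\},\qquad0<\epsilon\le1/2, \tag{S.15}$$
where $\phi$ is the standard normal density.

Since $x_j$ is binary, (1) holds with $\beta_{\tau,j}=\{Q_+(\tau)-Q_-(\tau)\}/2$, where $Q_\pm$ are the two error quantile functions. Conditions (C1), (C2) and (C5) hold, and so does (C4) if $\epsilon\omega\le1$.

Let $z_\tau=\Phi^{-1}(\tau)$ and $H(z)=\int_{-\infty}^z\phi(t)\sin(\omega t)\,dt$. At $z_\tau$, the two error distribution functions equal $\tau\pm\epsilon H(z_\tau)$. Both densities are below one, so $|\beta_{\tau,j}|\ge\epsilon|H(z_\tau)|$. Integration by parts gives $H(z)=-\omega^{-1}\phi(z)\cos(\omega z)+O(\omega^{-2})$. Hence, for $\omega$ above a constant $\omega_0$,
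$$\|\beta_j\|_{L_2(\Theta)}\ge c\epsilon/\omega .$$

*Reduction to a second moment.* Give $\gamma$ the prior $N(0,R^2I)$, and let $R\to\infty$ for fixed $n$. The coordinates of $\gamma$ then satisfy (C3) with prior probability tending to one.

Let $P_j$ be the resulting law of the sample, let $P_0$ be the law with $\epsilon=0$, and put $\Lambda=dP_j/dP_0$. The second moment of $\Lambda$ does not depend on $j$. If $|\check M|\le t$, the Cauchy–Schwarz inequality gives
$$\frac1{p-d}\sum_{j>d}P_j(j\in\check M)\le\Big(\frac{t\,E_0\Lambda^2}{p-d}\Big)^{1/2}. \tag{S.16}$$
The ratio $\Lambda$ is the posterior mean, under $P_0$, of $\prod_i\{1+\epsilon x_{ij}\sin\omega(Y_i-W_i^\top\gamma)\}$. Averaging over the signs gives
$$E_0\Lambda^2=E\prod_{i=1}^n\{1+\epsilon^2\sin(\omega\varepsilon_i)\sin(\omega\varepsilon'_i)\}, \tag{S.17}$$
where $\varepsilon,\varepsilon'$ are the residual vectors of two independent posterior draws of $\gamma$.

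*Case 1: $\sqrt{\log p/n}\ge s/(n\log n)$.* Take $d=0$, $\omega=\omega_0$ and $\epsilon^2=\theta\log p/(2n)$. The signal is at least $c\sqrt{\log p/n}$, and $E_0\Lambda^2\le p^{\theta/2}$.

*Case 2: otherwise.* Take $d=s-1$, $\omega^2=8n\log n/d$ and $\epsilon=1/\omega$. The signal is at least $cs/(n\log n)$.

Let $\Pi$ be the projection onto the span of the $d$ Gaussian columns, which is a uniformly random subspace. Put $G_\pm=(\varepsilon\pm\varepsilon')/\sqrt2$. As $R\to\infty$, the law of $(G_-,G_+)$ given $\Pi$ tends to that of independent centered Gaussian vectors with covariances $\Pi$ and $2I-\Pi$. The integrand in (S.17) is bounded and continuous, so we may work with this limit.

The vector $G_-$ is rotation invariant, with squared norm $\chi^2_d$. Its law is therefore the mixture of $N(0,v_-I_n)$ over $v_-\sim\mathrm{Beta}(d/2,(n-d)/2)$.

Given $G_-$, the component of $G_+$ along $G_-$ is $N(0,1)$. The orthogonal component is independent of it and rotation invariant, with squared norm $2\chi^2_{n-d}+\chi^2_{d-1}$. Its law is thus a mixture of $N(0,v_+I_{n-1})$ over some $v_+\in[1,2]$, with a mixing law that does not depend on $G_-$.

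The $N(0,1)$ density is at most $\sqrt2$ times the $N(0,v_+)$ density. So the law of $(G_-,G_+)$ is at most $\sqrt2$ times a mixture of the product laws $N(0,v_-I_n)\otimes N(0,v_+I_n)$. Under each of these, the factors in (S.17) are independent and nonnegative, and
$$E\sin(\omega\varepsilon_i)\sin(\omega\varepsilon_i')=\tfrac12\big(e^{-\omega^2v_-}-e^{-\omega^2v_+}\big).$$
It follows that
$$\lim_{R\to\infty}E_0\Lambda^2\le\sqrt2\,E\exp\big(\tfrac12n\epsilon^2e^{-\omega^2v_-}\big).$$

For $0<u<1$, Dasgupta and Gupta (2003, Lemma 2.2) show that $P(v_-\le ud/n)\le\exp\{d(1-u+\log u)/2\}$. Hence $P\{v_-<d/(8n)\}\le e^{-d/2}$. On this event the exponent above is at most $d/16$, and off it the exponent is at most $1/8$. The limit is therefore at most $4$.

In both cases, (S.16) tends to zero for $t\le p^{1-\theta}$. For exact selection, replace $\check M$ by $\emptyset$ unless $|\check M|=d+1$, and apply (S.16) with $t=d+1$. This equals $1$ in Case 1 and $s=o(p)$ in Case 2. ∎

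### S6 Proof of Proposition 1

(a) Use (S.15) with $d=s-1$, $\gamma=(1,\dots,1)^\top$, $\epsilon=1/2$ and $\omega=n^{2/5}$. Let $S=M^\star\setminus\{j\}$. Without covariate $j$, the data follow a Gaussian location model with coefficients $\beta^0_\tau=(z_\tau,\gamma,0)$, and $\|\beta^0_\tau-\beta_\tau\|\le C/\omega$.

Applying (S.3) to that model gives $\|\hat b^S_\tau-\beta^0_\tau\|\le C\sigma$. By Lemma 1(b),
$$\|\{\nu(\tau,\hat b^S_\tau)-\nu(\tau,\beta^0_\tau)\}_{M^\star}\|\le C\sigma^{3/2}=o(n^{-1/2}). \tag{S.18}$$
Given the errors, the $W$-coordinates of $\nu(\tau,\beta^0_\tau)$ are independent centered normals with variances at least $c/n$. With high probability, their norm is at least $c\sqrt{s/n}$ at every level. By Lemma 1(c) and (S.18), the same holds for the $W$-coordinates of $\Psi(\tau,\hat b^S_\tau)$.

Let $b_0$ be the fitted intercept and $\Delta$ the slope error. The last vector equals $E\{W\Phi(b_0+W^\top\Delta)\}$, which has norm at most $\|\Delta\|$. Hence $\omega\|\Delta\|\ge cn^{1/40}$. Next,
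$$\Psi(\tau,\hat b^S_\tau)_j=\frac12\int\phi(t)\,\Phi\Big(\frac{b_0-t}{\|\Delta\|}\Big)\sin(\omega t)\,dt .$$
Twenty integrations by parts bound this by $C(\omega\|\Delta\|)^{-20}\le Cn^{-1/2}$.

Also $E\nu(\tau,\beta^0_\tau)_j^2\le1/n$. With (S.18), these bounds give $\|g_j\|_K=O_P(n^{-1/2})$ for $g_\tau=\Psi_n(\tau,\hat b^S_\tau)$. Inequality (S.13), whose proof does not use (C4), completes the argument.

(b) In Case 2 of Section S5, replace $\sin(\omega t)$ by $\sin(\omega t)e^{-t^2/(2w^2)}$. Take $w^2=d/(8n)$, $\omega^2=2\log n/w^2$ and $\epsilon^2=w$. Since $\omega w\to\infty$, we have $|H(0)|\sim\phi(0)/\omega$, and so $|\beta_{1/2,j}|\ge c(s/n)^{3/4}/\sqrt{\log n}$.

Under each product law, Gaussian integration bounds the expected product of the two perturbations by
$$\frac w2\exp\Big(-\frac{\omega^2v_-w^2}{v_-+w^2}\Big).$$
The exponent in the second-moment bound is therefore always at most $d/16$, and is at most $1/16$ when $v_-\ge w^2$. The rest of the proof is unchanged. ∎
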